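# Joint Eigenvalue Densities for Twenty-Five Classes of Non-Hermitian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint eigenvalue density of the gaussian ensemble in 25 of the 38 Bernard–LeClair classes, for every matrix size and every signature. These are the ten classes without reality conditions and fifteen classes with one, among them the real, complex and quaternion pseudo-hermitian matrices. The density is expressed through the fastest decaying solutions of an explicit system of ordinary differential equations of Kummer type. These solutions are given by convergent series. The other 13 classes are not treated.

&nbsp;

Each of the ten hermitian symmetry classes [1] comes with an elementary joint eigenvalue density. No such list exists for the 38 non-hermitian classes of Bernard and LeClair [2]. Triangularization gives the densities of the three Ginibre ensembles [3, 4] and of their chiral partners [5], but most classes contain too few triangular matrices for this method. Xiao, Chen and Ryu [6] recently found the densities of complex symmetric and complex self-dual matrices, as scattering states of the Calogero model, and they announce work on further classes.

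Reality conditions bring a new difficulty. The number of real eigenvalues is random, and in the presence of an indefinite metric each of them carries a sign. Pseudo-hermitian matrices have therefore been studied mainly through their limiting mean density [7], at small sizes, and numerically [8].

We give one formula which covers 25 classes. They include every class without a symmetry $z\to -z$ of the spectrum. As far as we know, the formula is new in twelve of the fifteen classes with a reality condition, and in the four complex chiral classes with a transposition symmetry.

The proof has three steps. The moments of the eigenvalues are obtained from a hermitian ensemble by a backward heat flow. Dunkl operators turn this relation into a first order system which closes on a finite set of diagrams. The normal matrices of the class then select the solution.

Several ideas are borrowed. Integrating by parts and selecting a solution through Schur's inequality is the strategy of [6]. The first order form of the Calogero model is due to Matsuo, Cherednik and Opdam, see [9]. Heat flows between hermitian and non-hermitian spectra were studied by Hall and Ho [10]. Our diagrams are oriented versions of the clans of Matsuki and Oshima, and the operations on them imitate the cross action and Cayley transforms used by Lusztig and Vogan [11].

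## 1. What are the data?

**(i) Which matrices and which measure.**

A class is a real vector space $\mathfrak q$ of matrices, stable under $h\to h^\dagger$. If it has no reality condition, we replace $h$ by $h\oplus h^\dagger$ and call the class *doubled*. Writing $h=x+iy$ with $x,y$ hermitian gives
$$\mathfrak q=\mathfrak p_+\oplus i\mathfrak p_-,\qquad d_\pm=\dim\mathfrak p_\pm,\qquad d=d_++d_- .$$
The space $\mathfrak p=\mathfrak p_+\oplus\mathfrak p_-$ is one of the ten hermitian classes, or two copies of one in the doubled case. We use the standard root decomposition of these spaces [12].

After discarding Kramers copies and forced zeros, the spectrum of $h$ is a point $z\in\mathbb C^N/W$, where $W$ is the Weyl group of $\mathfrak p$.

* In type A the eigenvalues are the $z_i$. The roots are the *pair roots* $e_i-e_j$.
* In type B the eigenvalues are $\pm z_i$. There are pair roots $\pm e_i\pm e_j$ and *site roots* $\pm\sqrt2\,e_i$.

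A doubled class has two copies of these data. The product $z\cdot w$ is bilinear, $s_\alpha$ is the reflection in $\alpha$, and sums and products over roots run over positive roots. A point $z$ is *regular* if no $\alpha\cdot z$ vanishes. The hermitian Jacobian of $\mathfrak p$ is $\prod|\alpha\cdot z|^{2k_\alpha}$, with $k_\alpha=k$ on pair roots and $k_\alpha=k'$ on site roots. In type A we put $k'=0$.

Let $\|h\|^2$ be the multiple of $\mathrm{Tr}\,hh^\dagger$ which equals $|z|^2$ for normal $h$. The measure is $(2\pi)^{-d/2}e^{-\|h\|^2/2}dh$. Almost surely $z$ is regular and lies in one of the real spaces
$$\mathfrak a_\sigma=\{z\in\mathbb C^N:\ \bar z=\sigma z\}.$$
Here $\sigma$ is an involution in $W$, or one exchanging the two copies in the doubled case. We denote by $\rho$ the density of the spectrum with respect to euclidean measure on $(\bigcup_\sigma\mathfrak a_\sigma)/W$. In type A this measure is $dx$ for each real eigenvalue and $2\,dx\,dy$ for each pair $x\pm iy$.

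**(ii) Which classes.**

Put $\mathsf J=1\otimes i\sigma_y$ and $h^D=\mathsf Jh^T\mathsf J^{-1}$. A matrix is *quaternion* if $h=\mathsf J\bar h\mathsf J^{-1}$. Conditions on $a,b$ refer to chiral matrices $h=\begin{pmatrix}0&a\\ b&0\end{pmatrix}$, and $\nu\ge0$ is the difference between the two dimensions of the complex matrix $a$.

*Without reality conditions.*

| Condition | Each copy of $\mathfrak p$ | Type | $k$ | $k'$ |
|---|---|---|---|---|
| none | A | A | 1 | 0 |
| $h=h^T$ | AI | A | 1/2 | 0 |
| $h=h^D$ | AII | A | 2 | 0 |
| $h=-h^T$, even or odd size | D | B | 1 | 0 or 1 |
| $h=-h^D$ | C | B | 1 | 1 |
| $a,b$ arbitrary | AIII | B | 1 | $\nu+1/2$ |
| $b=a^T$ | BDI | B | 1/2 | $\nu/2$ |
| $b=a^D$ | CII | B | 2 | $\nu+3/2$ |
| $a,b$ symmetric | CI | B | 1/2 | 1/2 |
| $a,b$ antisymmetric, even or odd size | DIII | B | 2 | 1/2 or 5/2 |

*With reality conditions.* The type and the values of $k,k'$ are those of $\mathfrak p$ in the first table. The matrix $q$ is diagonal with entries $\pm1$, and commutes with $\mathsf J$ where $\mathsf J$ occurs. Its signature, with Kramers copies discarded, is any $(N_+,N_-)$ with $N_++N_-=N$.

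| Generators in [2] | Condition | $\mathfrak p$ | $\mathfrak p_+$ | Model |
|---|---|---|---|---|
| Q | $h=qh^\dagger q$ | A | A⊕A | signed |
| Q, C | $h=qh^\dagger q=h^T$ | AI | AI⊕AI | signed |
| Q, C | $h=qh^\dagger q=h^D$ | AII | AII⊕AII | signed |
| Q, C | $h=qh^\dagger q=-h^D$ | C | C⊕C | signed |
| P, Q, C | $a=a^T,\ b=q\bar aq$ | CI | CI⊕CI | signed |
| Q, C | $h=-h^T$, $ih$ quaternion | D | A | twisted |
| P, Q, C | $a=a^\dagger,\ b=a^T$ | BDI | AI | twisted |
| K | $h$ real | A | AI | plain |
| Q, C | $h$ real, $h=h^D$ | AII | A | plain |
| P, K | $b=\bar a$ | AIII | CI | plain |
| K | $h$ quaternion | A | AII | quaternion |
| Q, C | $h$ quaternion, $h=h^T$ | AI | A | quaternion |
| P, K | $a,b$ quaternion | AIII | CII | quaternion |
| P, Q, C | $a$ quaternion, $b=a^T$ | BDI | AIII | quaternion |
| P, Q, C | $a,b$ quaternion and symmetric | CI | C | quaternion |

**(iii) Which diagrams.**

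*Plain, signed and twisted models.* A *clan* $c$ is a set of pair roots with disjoint supports, called *arcs*. The sites outside these supports are *free*. In the signed and twisted models each free site also carries a sign. In the signed model these signs must add up to $N_+-N_-$.

Let $|c|$ be the number of arcs and $\sigma_c$ the product of the reflections in the arcs. The group $W$ moves arcs and signs. In the twisted model the reflection $z_i\to-z_i$ also reverses the sign at site $i$. Let $\mathcal V$ be the linear span of the clans, with the rule that replacing one arc $\beta$ by $-\beta$ changes $c$ into $-c$. Sums over clans use one orientation of each.

A pair root $\alpha$ is *admissible* for $c$ if its two sites are free and, when there are signs, $s_\alpha c\neq c$. Put $\eta=k$ in the plain model and $\eta=2k$ in the other two. We define two operators on $\mathcal V$, both odd in $\alpha$.

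* $E_\alpha^+c$ is $\eta$ times the clan obtained by adding the arc $\alpha$. It is zero if $\alpha$ is not admissible.
* $E^-_\alpha c$ is obtained by erasing the arc $\alpha$. When there are signs, we average over the two choices of signs at its ends which make $\alpha$ admissible. It is zero if neither $\alpha$ nor $-\alpha$ is an arc.

Clans without arcs are *ground clans*, written $\epsilon$. A *resolution* of $c$ is a ground clan from which $c$ arises by adding admissible arcs.

*Doubled and quaternion models.* We call these two models *paired*. Let $\sigma_0$ be the exchange of the two copies, respectively the permutation $(12)(34)\cdots$. A clan $c=\sigma_c$ is a $W$-conjugate of $\sigma_0$. Each clan is a ground clan and is its own resolution. There are no arcs or admissible roots, so $|c|=0$ and $E^\pm_\alpha=0$.

*Exponents.* In every model we set
$$m_\alpha(c)=\begin{cases}k_\alpha&\text{if }\sigma_c\alpha\neq\pm\alpha,\\ 2k-\eta&\text{if }\alpha\text{ is admissible},\\ \eta-1&\text{if }\pm\alpha\text{ is an arc},\\ 2k_\alpha&\text{otherwise,}\end{cases}\qquad\qquad \mu=\sum_\alpha\big(m_\alpha(c)-k_\alpha\big).$$
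The number $\mu$ depends only on $\sigma_c$. In the signed model this holds because the sum of the signs is fixed. In the twisted model exactly one of $e_i\pm e_j$ is admissible for any two free sites.

The ground clans form one $W$-orbit. Fix one of them, $c_0$, with stabilizer $W_+$, and let $X\subset\mathbb R^N$ be the fixed space of $\sigma_{c_0}$. Two facts are read off the tables.

**(F1)** The spectra of $\mathfrak p_+$ form $X/W_+$, and its Jacobian is
$$J_+(x)=\prod_{\alpha|_X\ne0}|\alpha\cdot x|^{m_\alpha(c_0)}.$$

**(F2)** In type B, let $\beta$ be admissible and let $\beta'$ be the orthogonal pair root on the same sites. Then either $\beta'$ is admissible and $\eta=2k'$, or it is not and $k'=0$.

We write $Z_+=\int_{X/W_+}J_+(x)e^{-|x|^2/2}dx$. This is the usual Selberg–Mehta normalization of the hermitian ensemble $\mathfrak p_+$.

## 2. The joint densities.

Fix a regular $z\in\mathfrak a_\sigma$. For a linear form $\Phi(t)$ on $\mathcal V$, with components $\Phi_c(t)$, consider the system
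$$\frac{d\Phi_c}{dt}=-t\,(z\cdot\sigma_cz)\,\Phi_c+\sum_\alpha(\alpha\cdot z)\big(\Phi_{E^+_\alpha c}+\Phi_{E^-_\alpha c}\big)+\frac1t\sum_\alpha k_\alpha\Phi_{s_\alpha c}.\tag{1}$$
A solution is *recessive* if it is $O(t^Me^{-t^2|z|^2/2})$ as $t\to\infty$, for some $M$.

Let $c$ be a clan with $\sigma_c=\sigma$ and with $r_c$ resolutions. By Lemma 1 below there is exactly one recessive solution $\Phi^c$ whose ground components satisfy
$$\lim_{t\to\infty}t^{-\mu}e^{t^2|z|^2/2}\,\Phi^c_\epsilon(t)=\begin{cases}1/r_c&\text{if }\epsilon\text{ is a resolution of }c,\\0&\text{otherwise.}\end{cases}$$
Put $F_c(z)=\sum_\epsilon\Phi^c_\epsilon(1)$.

**Theorem.** *In each of the 25 classes above, for all sizes and signatures, the joint eigenvalue density of the gaussian ensemble on $\mathfrak a_\sigma$ is*
$$\rho(z)=\sum_{c:\ \sigma_c=\sigma}w_c(z)\,F_c(z),\qquad w_c(z)=\frac{2^{-d_-/2}\,\kappa^{s}}{Z_+}\prod_\alpha|\alpha\cdot z|^{m_\alpha(c)}.\tag{2}$$
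*An empty sum is zero. Here $s=\dim\ker(1+\sigma)$ is the number of conjugate pairs of coordinates, and $\kappa$ is:*

| doubled | quaternion | plain | signed, twisted |
|---|---|---|---|
| $\pi^{-1/2}$ | $\dfrac{2^{1-k}}{\Gamma(k+\frac12)}$ | $2^{\frac12-k'}\dfrac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)}$ | $2^{\frac32-k-k'}\dfrac{\sqrt\pi}{\Gamma(k)}$ |

*Example.* Take pseudo-hermitian matrices of signature $(N-1,1)$, with $k=\frac12,1,2$. Let $u_i$ be the component with the minus sign at site $i$, and $v_{ij}=-v_{ji}$ the one with the arc $e_i-e_j$. With $z_{ij}=z_i-z_j$, system (1) reads
$$\dot u_i=-t\,(z\cdot z)\,u_i+2k\sum_{j}z_{ij}v_{ij}+\frac kt\Big[\tbinom{N-1}2u_i+\sum_{j\ne i}u_j\Big],$$
$$\dot v_{ij}=-t\,(z\cdot z-z_{ij}^2)\,v_{ij}+\frac{z_{ij}}2(u_i+u_j)+\frac kt\Big[\big(\tbinom{N-2}2-1\big)v_{ij}+\sum_{l\ne i,j}(v_{lj}+v_{il})\Big].$$
For $N=2$ it reduces to Kummer's equation. Let $G_a$ be a Gamma variable of shape $a$. Then $e^{|z|^2/2}F_c$ equals $\mathbb E(1+2G_k/|z_{12}|^2)^{-1/2}$ for real eigenvalues and $\mathbb E(1+2G_{1/2}/|z_{12}|^2)^{k-1}$ for a conjugate pair. In this case (2) agrees with direct integration, constants included.

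**The recessive solutions.**

On $\mathcal V$ define $\mathsf nc=|c|\,c$, $\ Q(\xi)c=(\sigma_c\xi\cdot z)\,c$, and
$$E^\pm(\xi)=\sum_\alpha(\alpha\cdot\xi)E^\pm_\alpha,\qquad \Omega=\sum_\alpha k_\alpha s_\alpha,\qquad U=\sum_\alpha\frac{E_\alpha^+}{\alpha\cdot z}.$$
The $E^+_\alpha$ commute, $U$ is nilpotent, and $[U,Q(\xi)]=E^+(\xi)$. Hence
$$L(\xi):=E^+(\xi)-Q(\xi)=-e^{-U}Q(\xi)e^{U}.$$
Let $\varphi^c(v)$ be the coefficient of $c$ in $e^Uv$. The forms $\varphi^c$ are a basis of $\mathcal V^*$, and
$$\varphi^c\circ L(\xi)=-(\sigma_c\xi\cdot z)\,\varphi^c.\tag{3}$$
On a ground clan $\epsilon$, the value $\varphi^c(\epsilon)$ is $\prod_{\beta}\eta/(\beta\cdot z)$, taken over the arcs of $c$, if $\epsilon$ is a resolution of $c$. Otherwise it is zero.

**Lemma 1.** *Recessive solutions of (1) correspond bijectively to families of numbers $(a_c)_{\sigma_c=\sigma}$, through*
$$t^{-|c'|}\Phi_{c'}(t)=t^\mu e^{-t^2|z|^2/2}\Big(\sum_ca_c\,\varphi^c(c')+o(1)\Big).\tag{4}$$
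*If no clan has $\sigma_c=\sigma$, the only recessive solution is zero.*

*Proof.* In the last case take $\mu=0$. Put $\tau=t^2/2$ and $t^{-|c|}\Phi_c=t^\mu e^{-\tau|z|^2}\,Y_{e^Uc}$. Then (1) becomes
$$\frac{dY_c}{d\tau}=D_cY_c+\frac1\tau Y_{Bc},\qquad D_c=|z|^2-z\cdot\sigma_cz,\qquad 2B=e^U\big(\Omega+E^-(z)-\mathsf n-\mu\big)e^{-U}.$$
Call $c$ *neutral* if $\sigma_c=\sigma$. Then $D_c=0$. For the other clans $\operatorname{Re}D_c=\frac12|\bar z-\sigma_cz|^2>0$.

The block of $2B$ between neutral clans is
$$\sum_{\sigma\alpha=\pm\alpha}\big(k_\alpha s_\alpha+[E_\alpha^+,E^-_\alpha]\big)-\mathsf n-\mu .$$
Apply it to $c$. An admissible root contributes $ks_\alpha c-\frac\eta2(c+s_\alpha c)=(k-\eta)c$. An arc, with its share of $\mathsf n$, contributes $(\eta-k-1)c$. Any other root in the sum contributes $k_\alpha c$. So this block vanishes.

Extend $a$ by zero to the other clans, and define
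$$(\mathcal TY)_c(\tau)=-\int_\tau^\infty e^{-D_c(u-\tau)}\,Y_{Bc}(u)\,\frac{du}u,\qquad Y=\sum_{n\ge0}\mathcal T^na.\tag{5}$$
The operator $\mathcal T$ gains a factor $1/\tau$ in the non-neutral components. The neutral components of $\mathcal TY$ depend only on the non-neutral components of $Y$. Hence $\mathcal Ta=O(1/\tau)$, and $\mathcal T^2$ maps $O(\tau^{-m})$ to $O(\tau^{-m-1})$. For the norm $\sup_{\tau\ge\tau_0}\tau^m|Y|$, the operator $\mathcal T$ has norm at most $\|B\|/m$. So the series converges for all $\tau>0$, and it gives a solution with limit $a$.

Conversely, let $Y$ be a solution of polynomial growth. Its non-neutral components equal those of $\mathcal TY$, since $e^{D_c\tau}$ grows exponentially. Inserting this in the neutral equations and iterating gives $Y=a+O(1/\tau)$ for some neutral $a$. The difference between $Y$ and the series (5) is then fixed by $\mathcal T$. It decays faster than every power, and vanishes by the norm bound. ∎

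Distinct clans with the same involution have no common resolution. So $\Phi^c$ exists and is unique, and (5) is a convergent series for it.

## 3. Intrinsic equations for the moments.

Let $\mathcal P=\mathbb C[z]$, $z_\xi=\xi\cdot z$ and $\delta_\alpha f=(f-f\circ s_\alpha)/z_\alpha$. We recall the following from [13, 12]. The Dunkl operators $T_\xi=\partial_\xi+\sum k_\alpha(\alpha\cdot\xi)\delta_\alpha$ commute, and they are skew-symmetric for the weight $\prod|z_\alpha|^{2k_\alpha}$ on $\mathbb R^N$. With $\Delta=\sum T_{e_i}^2$,
$$[T_\xi,z_\zeta]=\xi\cdot\zeta+\sum_\alpha k_\alpha(\alpha\cdot\xi)(\alpha\cdot\zeta)s_\alpha,\qquad[\Delta,z_\xi]=2T_\xi .$$
An invariant $p\in\mathcal P^W$ is a polynomial on $\mathfrak p$, on which the euclidean Laplacian of $\mathfrak p$ acts as $\Delta$.

The equations for the moments close because of the following identity.

**Lemma 2.** *For every clan $c$,*
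$$\sum_\alpha k_\alpha\,(\alpha\wedge\sigma_c\alpha)\otimes s_\alpha c=\sum_{\beta\text{ arc of }c}\ \sum_{\alpha\text{ meeting }\beta}(\alpha\wedge\beta)\otimes E_\alpha^+E_\beta^-c,$$
*where the inner sum is over the pair roots sharing a site with $\beta$.*

*Proof.* Write $\sigma=\sigma_c$. Only roots with $\sigma\alpha\ne\pm\alpha$ contribute on the left. There are three cases.

(a) The model is paired, or $\alpha$ joins two different arcs. Then $\alpha\perp\sigma\alpha$ and $s_\alpha s_{\sigma\alpha}$ fixes $c$. The terms of $\alpha$ and $\sigma\alpha$ cancel on the left. These roots give nothing on the right.

(b) The root $\alpha$ joins an arc $\beta$ to a free site. Choose its sign so that $\alpha\cdot\beta=-1$. Then $\sigma\alpha=\alpha+\beta=s_\alpha\beta$. We claim that
$$E^+_{\alpha+\beta}E^-_\beta c=k\,s_\alpha c .$$
In the plain model this is the definition. With signs, $\alpha+\beta$ is admissible for exactly one of the two terms of $E_\beta^-c$. That term is fixed by $s_\alpha$, and it receives the coefficient $\eta/2=k$. This proves the claim. Thus the term of $\alpha$ on the left equals the term of $\sigma\alpha$ on the right.

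(c) The root is supported on the ends of one arc, in type B. We may take $\beta=e_1-e_2$. Let $c'$ be $c$ with $\beta$ replaced by $\beta'=e_1+e_2$. The two site roots give $-4k'(e_1\wedge e_2)\otimes c'$ on the left. By (F2), the root $\beta'$ gives $(\beta'\wedge\beta)\otimes2k'c'$ on the right. These are equal. ∎

Put $E=E^++E^-$.

**Lemma 3.** *There are unique linear forms $\ell_c$ on $\mathcal P$, linear in $c\in\mathcal V$, such that $\ell_c(1)$ is $1$ on ground clans and $0$ on the others, and*
$$\ell_c(T_\xi f)=\ell_c(z_{\sigma_c\xi}f)-\ell_{E(\xi)c}(f).\tag{6}$$
*They satisfy $\ell_{gc}(f)=\ell_c(f\circ g)$ for $g\in W$.*

*Proof.* Write $\sigma=\sigma_c$ and $\hat E=E^+-E^-$. Replacing $\xi$ by $\sigma\xi$ turns (6) into the recursion
$$\ell_c(z_\xi f)=R_c(\xi,f):=\ell_c(T_{\sigma\xi}f)+\ell_{\hat E(\xi)c}(f).$$
It defines $\ell$ in each degree from lower degrees, provided $R_c(\xi,z_\zeta f)$ is symmetric in $\xi$ and $\zeta$. Equivariance is then inherited from lower degrees.

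Using the commutator and the recursion in lower degree, we find
$$\begin{aligned}R_c(\xi,z_\zeta f)={}&\ell_c\big((T_{\sigma\zeta}T_{\sigma\xi}+\sigma\xi\cdot\zeta)f\big)+\sum_\alpha\ell_{\hat E_\alpha c}\big((\alpha\cdot\zeta)T_{\sigma\xi}f+(\alpha\cdot\xi)T_{\sigma s_\alpha\zeta}f\big)\\&+\sum_\alpha k_\alpha(\sigma\alpha\cdot\xi)(\alpha\cdot\zeta)\,\ell_{s_\alpha c}(f)+\ell_{\hat E(\zeta)\hat E(\xi)c}(f).\end{aligned}$$
The first line is symmetric, because $s_\alpha\zeta=\zeta-(\alpha\cdot\zeta)\alpha$. In the last term, operators with disjoint supports commute, and products with the same root are symmetric. The remaining products are those on the right of Lemma 2. That lemma says precisely that the antisymmetric part of the second line vanishes. ∎

We now relate $\ell$ to the ensemble. From here on $\phi$ is a homogeneous element of $\mathcal P^{W_+}$, and $\phi=1$ in the paired models. By (F1), $\phi$ is also a polynomial on $\mathfrak p_+$. Let $\Delta_+$ be the Laplacian of $\mathfrak p_+$, and put
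$$P_\phi(x+iy)=(e^{-\Delta_+}\phi)(2x).$$
The operators $z_\xi+T_\xi=e^{\Delta/2}z_\xi e^{-\Delta/2}$ commute, so $\phi(z+T)$ is defined.

**Lemma 4.** *For $p\in\mathcal P^W$ one has $\ \ell_{c_0}\big(\phi(z+T)\,p\big)=\mathbb E\big[P_\phi(h)\,p(h)\big]$.*

*Proof.* Put $\lambda_c(f)=\ell_c(e^{\Delta/2}f)$. Equation (6) becomes
$$\lambda_c(T_{\xi+\sigma_c\xi}f)=\lambda_c(z_{\sigma_c\xi}f)-\lambda_{E(\xi)c}(f).\tag{7}$$
We first show that, on the invariants we need, $\lambda=\lambda_{c_0}$ is the expectation at $\sqrt2\,x$, where $x$ is standard gaussian in $\mathfrak p_+$.

*Models with arcs.* Let $\beta$ be admissible for $c_0$, and let $c$ be $c_0$ with the arc $\beta$ added. Taking $\xi=\beta$ in (7) gives $\lambda_c(z_\beta f)=-\lambda(f+f\circ s_\beta)$. Since $s_\beta c=-c$,
$$\lambda_c(f)=\tfrac12\lambda_c(z_\beta\,\delta_\beta f)=-\lambda(\delta_\beta f).$$
Insert this in (7) for $c_0$. We obtain $2\lambda(T^+_\xi f)=\lambda(z_\xi f)$, where $T^+$ is the Dunkl operator with multiplicities $m_\alpha(c_0)/2$. Together with $\lambda(1)=1$ this determines $\lambda$. By skew-symmetry, the normalized weight $J_+(x)e^{-|x|^2/4}$ satisfies the same equations.

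*Paired models.* Now (7) says that $\lambda(f)$ depends only on $f|_X$, and that $2\lambda(T_\xi f)=\lambda(z_\xi f)$ for $\xi\in X$. Take $f=\partial_\xi p$, with $p$ invariant under $W$ and $\sigma_{c_0}$, and sum over an orthonormal basis of $X$. Let $\alpha_X$ be the projection of $\alpha$ on $X$. On $X$ the gradient of $p$ lies in $X$, and
$$\sum_\xi T_\xi\partial_\xi p=\sum_\xi\partial_\xi^2p+\sum_{\alpha_X\neq0}k_\alpha|\alpha_X|^2\,\frac{\partial_{\alpha_X}p}{z_\alpha}.$$
Since $k_\alpha|\alpha_X|^2=m_\alpha(c_0)$, this is $\Delta_+p$. So $2\lambda(\Delta_+p)=(\deg p)\lambda(p)$ for homogeneous $p$. The restrictions of such $p$ give all polynomials in the spectrum of $\mathfrak p_+$, as one sees on power sums. The recursion therefore determines $\lambda$ on them, and the gaussian of variance 2 satisfies it.

In both cases the left side of the lemma equals
$$\lambda(\phi\, e^{-\Delta/2}p)=\mathbb E\big[\phi(\sqrt2x)\,(e^{-\Delta/2}p)(\sqrt2x)\big].$$
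This equals the right side for arbitrary polynomials $\phi$ on $\mathfrak p_+$ and $p$ on $\mathfrak p$, with $\Delta$ the Laplacian of $\mathfrak p$. Indeed, on the generating functions $\phi=e^{\langle a,\cdot\rangle}$ and $p=e^{\langle b,\cdot\rangle}$, both give
$$\exp\big(\|a\|^2+2\langle a,b_+\rangle+\tfrac12\|b_+\|^2-\tfrac12\|b_-\|^2\big).\qquad∎$$

## 4. From moments to densities.

For a polynomial $P$ on $\mathfrak q$, define a $W$-invariant function $\rho_P$ by
$$\mathbb E\Big[P(h)\sum_{g\in W}f(gz)\Big]=\sum_\sigma\int_{\mathfrak a_\sigma}f\rho_P .$$
Thus $\rho_1=\rho$. Let $\Lambda_P\in\mathcal P^*$ be this functional restricted to polynomials $f$. The coefficients of the characteristic polynomial have heavy tails, so the passage from $\Lambda_P$ to $\rho_P$ needs an argument.

**Lemma 5.** *If $\mathbb E[Pp]=0$ for all $p\in\mathcal P^W$, then $\rho_P=0$ almost everywhere.*

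*Proof.* Choose homogeneous generators $I=(I_1,\dots,I_N)$ of $\mathcal P^W$ which are real on $\mathfrak q$. The even and odd parts of $P$ satisfy the hypothesis separately. So assume $P=\sum_jP_{n-2j}$, with $P_m$ homogeneous of degree $m$. Put
$$\Theta_\psi(u)=\sum_j\int_{\|h\|^2<2u}P_{n-2j}(h)\,\psi(I(h))\,\frac{(u-\|h\|^2/2)^j}{j!}\,dh .$$
Then $\int_0^\infty e^{-u}\Theta_\psi(u)\,du=(2\pi)^{d/2}\,\mathbb E[P\,\psi(I)]$.

If $\psi(I)$ is a homogeneous polynomial, then $\Theta_\psi$ is a constant times a power of $u$, so it vanishes identically. By linearity $\Theta_\psi=0$ for all polynomials $\psi$. For fixed $u$ only the values of $\psi$ on a compact set matter. By Weierstrass' theorem, $\Theta_\psi=0$ for all continuous $\psi$. Hence $\mathbb E[P\psi(I)]=0$ for all bounded continuous $\psi$. ∎

Polynomials and derivatives act on $\mathcal P^*$ as they act on distributions. Let $\mathbb K=\mathbb C(z)$, and let $\mathcal S$ be the $\mathbb K$-span of the $\Lambda_P$ in $\mathbb K\otimes_{\mathcal P}\mathcal P^*$. Lemma 5 has two consequences.

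*The map $\Lambda_P\mapsto\rho_P$ extends $\mathbb K$-linearly to $\mathcal S$.* Suppose that $\sum r_j\Lambda_{P_j}=0$ in $\mathcal P^*$, with polynomials $r_j$. For each $f\in\mathcal P$, apply Lemma 5 to $\sum_jP_j\sum_g(r_jf)(gz)$. Polynomials take arbitrary values on a finite orbit, so $\sum r_j\rho_{P_j}=0$ almost everywhere.

*The space $\mathcal S$ is stable under derivatives, and this map commutes with them away from an algebraic hypersurface.* Take the gradient of $I_m$ for the indefinite form $\|x\|^2-\|y\|^2$. It is a polynomial vector field on $\mathfrak q$ which moves the spectrum along $\nabla I_m(z)$. Gaussian integration by parts gives one polynomial $P'$ such that
$$\operatorname{div}(\Lambda_P\nabla I_m)=\Lambda_{P'},\qquad\operatorname{div}(\rho_P\nabla I_m)=\rho_{P'},$$
the second in the sense of distributions on the regular set. The claim follows because the $\nabla I_m$ are a basis of $\mathbb K^N$.

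**All the forms $\ell_c$ have densities.**

Equip $\mathcal V_{\mathbb K}=\mathbb K\otimes\mathcal V$ with the derivations
$$\partial_\xi c=\sum_\alpha k_\alpha\frac{\alpha\cdot\xi}{\alpha\cdot z}\,(c+s_\alpha c)-Q(\xi)c+E(\xi)c.\tag{8}$$
Apply (6) to multiples of $\prod z_\alpha^2$. This shows that the map $\ell:\mathcal V_{\mathbb K}\to\mathbb K\otimes_{\mathcal P}\mathcal P^*$ commutes with derivatives.

Give $z_i$ degree 1 and a clan $c$ degree $|c|$. The part of $\partial_\xi$ which raises the degree is $L(\xi)$, and the rest lowers it.

For $\epsilon=gc_0$ put $\phi_\epsilon=\phi\circ g^{-1}$. Lemma 4 and equivariance give
$$\Lambda_{P_\phi}(f)=|W_+|\sum_\epsilon\ell_\epsilon\big(\phi_\epsilon(z+T)f\big).$$
Remove the operators $T$ one at a time by (6). Up to terms of lower degree, each $T_\xi$ is replaced by $-L(\xi)$. Hence $\Lambda_{P_\phi}$ is the image under $\ell$ of an element of $\mathcal P\otimes\mathcal V$ of the form
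$$n_\phi=|W_+|\sum_\epsilon\phi_\epsilon(z-L)\,\epsilon+(\text{terms of degree}<\deg\phi),\qquad n_1=|W_+|\sum_\epsilon\epsilon .$$
Write $\phi_c=\phi_\epsilon(z+\sigma_cz)$ for a resolution $\epsilon$ of $c$. This does not depend on the resolution, since the reflections in the arcs fix $z+\sigma_cz$. By (3), the top degree part of $n_\phi$ satisfies
$$\varphi^c(n_\phi^{\rm top})=\phi_c\,\varphi^c(n_1),\qquad\varphi^c(n_1)\ne0.\tag{9}$$

For generic $z$, distinct clans with the same involution evaluate $\phi$ on distinct $W_+$-orbits. Indeed, the stabilizer of $z+\sigma_cz$ is generated by the reflections in the arcs, and these only permute the resolutions of $c$. In the paired models there is one clan per involution. Therefore:

**(F3)** For fixed $\sigma$ and generic $z$, the forms $\phi\mapsto\phi_c$ with $\sigma_c=\sigma$ are linearly independent.

**Lemma 6.** *Every $\ell_c$ belongs to $\mathcal S$.*

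*Proof.* The preimage $\mathcal V'$ of $\mathcal S$ contains all $n_\phi$ and is stable under (8). Let $\mathcal V''$ be the $\mathbb K$-span of the leading homogeneous parts of its elements. It is stable under the $L(\xi)$.

Suppose $\mathcal V''\neq\mathcal V_{\mathbb K}$. By (3), its annihilator contains a nonzero joint eigenvector $\sum_{\sigma_c=\sigma}a_c\varphi^c$, with $a_c\in\mathbb K$. This form vanishes on every $n^{\rm top}_\phi$, which contradicts (9) and (F3). So $\mathcal V'$ contains elements whose leading parts are a basis. These elements are then a basis themselves. ∎

Let $M_c$ be the density attached to $\ell_c$, and put $J=\prod|\alpha\cdot z|^{k_\alpha}$. Away from a hypersurface of $\mathfrak a_\sigma$, the $M_c$ satisfy (8) as distributions, so they are smooth there. Dividing by $J$ removes the term $c$ from $c+s_\alpha c$. Taking the radial derivative, we find that $\Phi_c(t)=M_c(tz)/J(tz)$ satisfies (1).

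It remains to check its growth. Let $\mathcal F_z\subset\mathfrak q$ be the set of matrices with spectrum $z$, and $d\omega_z$ its coarea measure. Then
$$\rho_P(tz)=(2\pi)^{-d/2}\,t^{d-N}\int_{\mathcal F_z}P(th)\,e^{-t^2\|h\|^2/2}\,d\omega_z(h).\tag{10}$$
By Fubini's theorem, for almost every $z$ this converges for all $P$ and all $t>0$, and it is analytic in $t$. So $\Phi$ is a single solution along the whole ray. Schur's inequality $\|h\|\ge|z|$ shows that it is recessive.

We have proved that for almost every $z\in\mathfrak a_\sigma$ there is a recessive solution $\Phi$ of (1) with
$$\rho_{P_\phi}(tz)=J(tz)\,\Phi_{n_\phi(tz)}(t)\qquad\text{for all }\phi\text{ and all }t>0.\tag{11}$$
If no clan has involution $\sigma$, Lemma 1 gives $\rho=0$ on $\mathfrak a_\sigma$. From now on $\sigma$ is the involution of some clan.

## 5. Explicit contribution of the normal matrices.

**Lemma 7.** *Put $\gamma=\sum k_\alpha$. For almost every $z\in\mathfrak a_\sigma$, as $t\to\infty$,*
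$$\rho_{P_\phi}(tz)=t^{\deg\phi+\mu+\gamma}\,e^{-t^2|z|^2/2}\Big(\sum_{\sigma_c=\sigma}w_c(z)\,\phi_c+o(1)\Big).$$

*Proof.* We apply Laplace's method to (10). We may assume that $z$ is regular and that the only roots vanishing on $\operatorname{Re}z$ are those with $\sigma\beta=-\beta$. These are mutually orthogonal. The function $\|h\|^2$ is proper on the closed manifold $\mathcal F_z$. It equals $|z|^2$ exactly at the normal matrices.

*The minimum set.* A matrix $h=x+iy$ is normal when $[x,y]=0$. The $\mathfrak p$-spectrum of $x$ is then $\operatorname{Re}z$.

In a model with arcs, the possible $\mathfrak p_+$-spectra of $x$ correspond to the ground clans $\epsilon$ modulo the reflections $s_\beta$. By (F1), the centralizer of $x$ in $\mathfrak p_-$ is a sum of one space for each $\beta$. This space has dimension $\eta$ if $\beta$ is admissible for $\epsilon$, and is zero otherwise. The spectrum of $h$ is $z$ exactly when each component of $y$ has length $|\beta\cdot z|/\sqrt2$.

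In the quaternion model the $\mathfrak p_+$-spectrum of $x$ is unique, and these spaces have dimension $2k+1$. In the doubled model $y$ is determined by $x$.

So the minimum set is a disjoint union of compact manifolds $\mathcal N_c$, one for each clan with $\sigma_c=\sigma$. Each fibres over an isospectral set $\mathcal O_c\subset\mathfrak p_+$. The fibre is a product of spheres of dimension $j=m_\beta(c)$, or a point in the doubled model. On $\mathcal N_c$ the top degree part of $P_\phi$ equals $\phi_c$.

*The Hessian.* Split the Lie algebra of the unitary gauge group of $\mathfrak p$ as $\mathfrak g_+\oplus\mathfrak g_-$, where $\mathfrak g_+$ preserves $\mathfrak p_\pm$ and $\mathfrak g_-$ exchanges them. At $h\in\mathcal N_c$, the root decomposition gives
$$\mathfrak q=\mathfrak b\oplus[\mathfrak g_+,h]\oplus[i\mathfrak g_-,h],$$
where $\mathfrak b$ is the centralizer of $h$. This sum is orthogonal. Indeed $\operatorname{ad}h$ is a normal operator, and $(\operatorname{ad}h)^\dagger\operatorname{ad}h=(\operatorname{ad}x)^2+(\operatorname{ad}y)^2$ preserves hermiticity.

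The spectrum maps $\mathfrak b$ isometrically onto $\mathfrak a_\sigma$, and the other two summands are tangent to $\mathcal F_z$. So $d\omega_z$ is the riemannian volume at $h$. The second summand is tangent to $\mathcal N_c$. For hermitian $A\in i\mathfrak g_-$,
$$\|e^{A}he^{-A}\|^2=\|h\|^2+2\|[A,h]\|^2+O(A^3).$$
The minimum is therefore nondegenerate in the $b=d-N-\dim\mathcal N_c$ transverse directions. The contribution of $\mathcal N_c$ to (10) is
$$t^{\deg\phi+\dim\mathcal N_c}\,e^{-t^2|z|^2/2}\Big((2\pi)^{-d/2}\,\pi^{b/2}\operatorname{vol}(\mathcal N_c)\,\phi_c+o(1)\Big).\tag{12}$$

*The volume.* The manifold $\mathcal N_c$ is a finite union of orbits of the group generated by $\mathfrak g_+$. On the root space of $\alpha$, the singular values of $\operatorname{ad}h$ are proportional to $|\alpha\cdot z|$. So, as $h$ moves in $\mathfrak b$, the volume of each orbit is a constant times a product of powers of the $|\alpha\cdot z|$.

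If $\sigma\alpha\ne\pm\alpha$, the involution defining $\mathfrak g_\pm$ exchanges the root spaces of $\alpha$ and $\sigma\alpha$. Half of their sum lies in $\mathfrak g_+$, which gives each the exponent $k_\alpha$. The other exponents and the constant are determined by the limit $\operatorname{Im}z\to0$, in which
$$\operatorname{vol}\mathcal N_c\sim\operatorname{vol}\mathcal O_c\prod_{\sigma\beta=-\beta}|S^j|\,\big(|\beta\cdot z|/\sqrt2\big)^j .$$
Each orbit covers a component of $\mathcal O_c$, so all orbits have the same exponents. A regular isospectral set in $\mathfrak p_+$ has volume $(2\pi)^{d_+/2}J_+/Z_+$.

In the paired models $\mathcal O_c$ is regular. We have $b=d_--s$ in the doubled model and $b=d_--s-2ks$ in the quaternion model. The coefficient of $\phi_c$ in (12) is then $w_c$, with $\kappa=\pi^{-1/2}$, respectively $\kappa=\pi^{-1/2}(2\pi)^{-k}|S^{2k}|$.

In the other models put $l=2k-\eta$. A regular isospectral set with spectrum $x'$ near $\operatorname{Re}z$ fibres over $\mathcal O_c$. In the plain model the fibre is a product of spheres $S^l$ of radii $|\beta\cdot x'|/\sqrt2$, and we put $v=|S^l|$. With signs, $l=0$ and the fibre is a point, and we put $v=1$. Hence $b=d_-+s(l-j)$ and, for a resolution $\epsilon$ of $c$,
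$$\operatorname{vol}\mathcal O_c=\frac{(2\pi)^{d_+/2}}{Z_+}\Big(\frac{2^{l/2}}{v}\Big)^s\prod_{\sigma\alpha\ne-\alpha}|\alpha\cdot\operatorname{Re}z|^{m_\alpha(\epsilon)}.$$

We now replace $m_\alpha(\epsilon)$ by $m_\alpha(c)$. The pair roots joining an arc to another site come in groups of two or four with the same value on $\operatorname{Re}z$. In each group the exponents $m_\alpha(\epsilon)$ average to $k$, so nothing changes.

In type B, an arc with real part $r$ also supports the root $\beta'$ and two site roots. By (F2) they contribute
$$|2r|^{2k-2k'}\,|\sqrt2r|^{4k'}=2^{-k'}\,|2r|^{2k}\,|\sqrt2r|^{2k'},$$
and the right side has the exponents $m_\alpha(c)$. So the coefficient of $\phi_c$ in (12) is again $w_c$, now with $\kappa=2^{-k'}(2\pi)^{(l-j)/2}|S^j|/v$.

Since $|S^{n-1}|=2\pi^{n/2}/\Gamma(n/2)$, these values of $\kappa$ are those of the theorem. Finally, by homogeneity of the volume, $\dim\mathcal N_c=\sum m_\alpha(c)=\mu+\gamma$. ∎

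**Proof of the theorem.** Let $(a_c)$ be the family attached by Lemma 1 to the solution $\Phi$ in (11). By (4) and (9),
$$\rho_{P_\phi}(tz)=t^{\deg\phi+\mu+\gamma}e^{-t^2|z|^2/2}\Big(J(z)\sum_{\sigma_c=\sigma}a_c\,\varphi^c(n_1)\,\phi_c+o(1)\Big).$$
Comparing with Lemma 7 and using (F3), we get $J(z)\,a_c\,\varphi^c(n_1)=w_c(z)$ for each $c$. The form $\varphi^c$ takes the same value on the $r_c$ resolutions of $c$. So the uniqueness in Lemma 1 gives
$$|W_+|\,J(z)\,\Phi=\sum_{\sigma_c=\sigma}w_c(z)\,\Phi^c .$$
Equation (11) with $\phi=1$ and $t=1$ is now formula (2). ∎

Thirteen classes remain. In them both the real and the imaginary axis can carry eigenvalues, and at least one of (F1), (F2) fails for the models above. Among these classes, we know a joint density only for the real chiral Ginibre ensemble [5]. Extending (1) to them would require clans with two kinds of free sites and a replacement for case (c) of Lemma 2.
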